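# The Exact Price of Learning Macro-Operators from Exercises

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tadepalli (2008) showed that macro-tables for serially decomposable domains can be learned from exercises when the stage structure is dense, so that every macro can be found by a small search. We ask what a learner can achieve without density, and whether a macro-table is still the right thing to learn. We answer both questions for random reversible serially decomposable domains whose operators are given as black boxes. For a domain with $N$ states, we determine the length of the shortest solutions obtainable with $N^\tau$ steps of training and $N^\sigma$ steps of search per problem, for all fixed $\sigma\le\tau$. For example, with $N^{1/M}$ training and a polynomial-time problem solver, the best possible solutions are $(2^M-1)/M$ times as long as the optimal ones. A macro-table attains this ratio, and no other form of control knowledge improves on it. With solved problems in place of exercises, the same budget gives the ratio $(M+1)/2$. The lower bound is unconditional. It also shows that the exponent of Wagner's generalized birthday algorithm is exactly optimal in these domains.

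**Keywords:** Learning from exercises, speedup learning, macro-operators, serial decomposability, query complexity.

# 1 Introduction

An exercise tells a student what to solve but not how to solve it. In the framework of Natarajan (1989) and Tadepalli (2008), the missing solution comes from search. The search is affordable because the stage structure is assumed to be *dense*: every exercise is close to problems that the learner can already solve.

Suppose that this assumption fails. In a serially decomposable domain the learner still has a way forward. Two operator sequences that have the same effect on the first few features of the goal can be combined, by performing one and undoing the other, into a sequence that leaves those features in place. Repeating this step yields macros for later and later features, but each repetition doubles their length. The learner can therefore save training time by accepting longer solutions. What is the best possible exchange rate? Could a learner do better by storing something other than a macro-table?

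We make three contributions. First, we determine the exact tradeoff between training, search and solution length in a random reversible serially decomposable domain. Second, we show that a macro-table, combined with the simplest kind of search, attains every point of this tradeoff. Third, we derive two consequences: a gap between exercises and solved problems that grows exponentially with the number of stages, and the optimality in these domains of the algorithm of Wagner (2002).

Our algorithm adapts known list-merging techniques, and the main work is the lower bound. It must cover learners that choose their experiments adaptively and may construct any state they like. We project everything the learner has explored onto the first $i$ features, and consider the length up to which this graph has few walks between any two vertices. If the learner makes $T$ experiments, this length doubles each time $i$ grows by slightly more than $\log_2T$.

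Section 2 gives the preliminaries, and Section 3 states the model and the main theorem. Section 4 describes the algorithm, Section 5 proves the lower bound, and Section 6 gives the two applications. Sections 7 and 8 discuss related and future work.

# 2 Preliminaries

A state is a vector of $n$ binary features, and the goal is $g=0^n$. We write $x|_i$ for the first $i$ features of $x$, and $xo$ for the result of applying operator $o$ to $x$. An operator is *serially decomposable* if $(xo)|_i$ depends only on $x|_i$, for every $i$ (Korf, 1985). The reversible operators of this kind form a group $W_n$. Each has the form
$$(xo)_{i+1}=x_{i+1}\oplus\beta_o(x|_i),$$
where the bits $\beta_o(y)$, for $|y|<n$, are arbitrary.

The *random domain* has $k$ independent uniformly random operators from $W_n$, each of which may also be applied in reverse. Equivalently, all the bits $\beta_o(y)$ are independent and fair. A *word* is a sequence of operators and inverse operators. It is *reduced* if no letter is followed by its inverse, and it *solves* $x$ if $xw=g$.

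The graph $\Gamma_i$ at *level* $i$ has vertex set $\{0,1\}^i$ and an edge $(y,o)$ from $y$ to $yo$ for each operator $o$. Loops and parallel edges are allowed. A word and a starting vertex determine a walk, in which inverse letters traverse edges backwards. Dropping features projects walks to lower levels, and a walk has a unique lift once its starting vertex is lifted. We use two facts.

- Given $\Gamma_i$, the bits $\beta_o(y)$ on its edges are independent and fair, and they determine $\Gamma_{i+1}$.
- Each edge $e=(y,o)$ of $\Gamma_i$ has a *section* $\phi_e\in W_{n-i}$, defined by $(yz)o=(yo)(z\phi_e)$. Given $\Gamma_i$, the sections are independent and uniform.

A *macro-table* divides the features into consecutive blocks, called columns. The column $(i,j]$ contains, for each nonzero $y\in\{0,1\}^{j-i}$, a word that carries $0^iy$ to $0^j$. A problem is solved by applying at most one macro from each column, in order.

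Logarithms are to base 2. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. We omit the rounding of multiples of $n$.

# 3 A Model of Learning without Density

**Definition 1** *A $(\tau,\sigma)$-learner is a randomized algorithm that accesses the domain through queries. A query applies an operator or its inverse to any state. The learner first makes at most $2^{\tau n+o(n)}$ training queries. It then receives a uniformly random problem $s$, makes at most $2^{\sigma n+o(n)}$ search queries, and outputs a word.*

Nothing restricts the learner's computation or what it retains from training. A learner that outputs a polynomial-time problem solver has $\sigma=0$.

The definition has no exercise oracle, for the following reason. Let the teacher's problem solver $f$ be a macro-table with $M$ columns, whose boundaries are fixed in advance. The stage of a state is determined by the first column in which it differs from $g$. The exercise bag $E_f(x)$ consists of $x$ and the states reached after each macro. In the model of Tadepalli (2008), an exercise is a uniform member of $E_f(x)$, labeled with its stage, where $x$ is drawn from the natural distribution $P$.

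**Proposition 1** *If $P(x)$ is proportional to $|E_f(x)|$, then the exercise distribution does not depend on the operators. Moreover, $2^{-n}/(M+1)\le P(x)\le 2\cdot2^{-n}$.*

**Proof:** Let $Z=\sum_x|E_f(x)|$. The probability of the exercise $y$ is $|\{x:y\in E_f(x)\}|/Z$. The numerator is $2^n$ for $y=g$. If the first incorrect column of $y$ is $(i,j]$, then $y\in E_f(x)$ exactly when the earlier columns carry $x$ to $y$. Since macros are bijections, there is one such $x$ for each value of $x|_i$, and the numerator is $2^i$. At least $2^{n-i-1}$ states have this first incorrect column, so $Z\ge2^n(1+M/2)$. The bounds on $P$ follow from $1\le|E_f(x)|\le M+1$. □

The learner can therefore generate these exercises by itself. Our lower bound applies to learning from any number of them, with success measured under $P$.

Let $D=n/\log k$. At most $(2k+1)^p$ states have solutions of length at most $p$, so when $k\to\infty$ almost all problems need $(1-o(1))D$ steps. We say that a word of length $SD$ has *stretch* $S$.

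Fix $0\le\sigma\le\tau\le1$ with $\tau>0$ and $\sigma<1$. There is a unique way to write
$$1=\sigma+\alpha+m\tau,\qquad 0<\alpha\le\tau,\quad m\in\{0,1,2,\dots\}.$$
Define
$$S(\tau,\sigma)=\sigma+\alpha+(2^m-1)(\alpha+\tau).\tag{1}$$
This function is continuous and piecewise linear.

**Theorem 1** *Consider the random domain with $n^2\le k\le2^{o(n)}$ operators, and fix $\epsilon>0$.*

*(a) There is an algorithm with training time $2^{(\tau+\epsilon)n}$ and search time $2^{(\sigma+\epsilon)n}$ that, with high probability, solves $s$ with stretch at most $S(\tau,\sigma)+\epsilon$. If $\sigma=0$, then with high probability it learns a macro-table that solves every problem with this stretch, without search.*

*(b) Every $(\tau,\sigma)$-learner has probability $o(1)$ of solving $s$ with stretch at most $S(\tau,\sigma)-\epsilon$.*

The probabilities are over the domain, the problem and the learner's coins. Since $S(1,0)=1$, part (a) confirms that $D$ is asymptotically the optimal solution length. Two special cases are
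$$S(1/M,\,0)=\frac{2^M-1}{M},\qquad S(1/M,\,1/M)=\frac{2^{M-1}}{M}\quad(M\ge2).$$
The second says, for example, that finding a solution of twice the optimal length takes $2^{n/4}$ steps, up to lower-order terms in the exponent.

# 4 Learning Macro-Tables by Merging Lists

In this section we prove Theorem 1(a). Fix a small constant $0<\delta<\alpha$ and put $h=\delta n$. Constants hidden in $O(\delta)$ depend only on $\tau$ and $\sigma$.

## 4.1 Lists of words

The *signature* of a walk is the set of edges it traverses an odd number of times. A *list for $x$ at level $i$* is a set of words, chosen using only $\Gamma_i$ and $x|_i$, whose walks from $x|_i$ end at $0^i$ and have distinct nonempty signatures. For a given $b$, the *tail* of a word $w$ in the list consists of features $i+1,\dots,i+b$ of $xw$.

**Lemma 1** *Condition on $\Gamma_i$, and let $X$ be a list for $x$ at level $i$.*

*(a) Any given string in $\{0,1\}^b$ is the tail of some word in $X$, except with probability at most $2^b/|X|$.*

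*(b) Let $Y$ be a list for $g$ at level $i$ that shares no operator with $X$. The words $uv^{-1}$, where $u\in X$ and $v\in Y$ have equal tails, form a list for $x$ at level $i+b$. With $\mu=|X||Y|2^{-b}$, its size is at least $\mu/2$, except with probability at most $4/\mu$.*

**Proof:** Regard signatures as vectors over $\mathbb F_2$. Projection acts linearly on them, so any two words of $X$ have linearly independent signatures at every level $j\ge i$. Feature $j+1$ of $xw$ is $x_{j+1}$ plus the sum of the bits on the signature of $w$ in $\Gamma_j$. Revealing one level at a time shows that the tails are uniform and pairwise independent. Chebyshev's inequality gives (a).

In (b), the walk of $uv^{-1}$ at level $i+b$ follows that of $u$ and then retraces that of $v$. It ends at $0^{i+b}$, and its signature is the disjoint union of the two signatures. These unions are distinct and nonempty. The tails of $X$ are independent of those of $Y$, so the events that $u$ matches $v$ are pairwise independent. Apply Chebyshev's inequality again. □

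We call the operation in (b) *merging*. The next lemma supplies the initial lists.

**Lemma 2** *Fix a state $x$, a constant $c>0$, and any set of $\Omega(k)$ operators. Using only these operators, in time $2^{(c+O(\delta))n}$ and with failure probability at most $2^{-h}n^{O(1)}$, one can find*

*(a) a word of length $O(\delta)D$ from each vertex of $\Gamma_h$ to $0^h$, called a connector;*

*(b) a list* Seed$(x,c)$ *for $x$ at level $h$, with $2^{cn}$ words of length at most $(c+O(\delta))D$.*

**Proof:** Split the operators into two halves. Divide the first half into $p=\lceil12h/\log k\rceil$ groups. Since $k\ge n^2$, each group can have at least $k^{1/3}$ members. Choose $2^{4h}$ words that take one letter from each group in order. They form a list at level 0 for every state. By Lemma 1(a) and a union bound, they include a connector for every vertex, except with probability $2^{-2h}$.

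From the second half, choose $2^{cn+1}$ words of length $q=\lceil(c+\delta)D\rceil$, each made of distinct operators. There are $k^{(1-o(1))q}$ such words, which is enough. The vertices that any one of them visits after $x|_h$ are independent and uniform. Its walk is therefore a simple path, except with probability at most $(q+1)^22^{-h}$. By Markov's inequality, at least half of the words give simple paths, with the stated probability.

Append a connector to each of these words. A simple path from a given vertex is determined by its edges, and the connectors use different operators. Hence the signatures are distinct and nonempty. □

## 4.2 The learning algorithm

Let $i_j=(\alpha+j\tau)n$ for $0\le j\le m$, so that $i_m=(1-\sigma)n$. The algorithm in Figure 1 learns a macro-table for the first $i_m$ features. Its routine Fill takes a column and a list for $g$. For each word $w$ in the list, it stores $w^{-1}$ in the cell named by the tail of $w$.

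```
01 procedure MergeLearner
02   fill the column (0, h] with connectors;
03   repeat ⌈4/δ⌉ times
04     Fill((h, i_0], Seed(g, α));
05     for j := 0 to m−1 do Fill((i_j, i_{j+1}], Build(j));
06 end MergeLearner

07 procedure Build(j)
08   if j = 0 then let X, Y come from two calls of Seed(g, (α+τ)/2 + δ)
09   else let X, Y come from two calls of Build(j−1);
10   return 2^((τ+δ)n) words of the merge of X and Y at level i_j;
11 end Build
```

Figure 1: The learning algorithm. Line 02 and each call of Seed use separate sets of $\Omega(k)$ operators. One more set is reserved for search.

**Proof of Theorem 1(a):** Every merge has $\mu\ge2^{(\tau+2\delta)n}$, and the required number of matches can be found by sorting. Training thus takes time $2^{(\tau+O(\delta))n}$.

Every list passed to Fill has at least $2^{\delta n}$ times as many words as there are possible tails. By Lemmas 1 and 2, one repetition fills any given cell except with probability $2^{-\delta n/2}$. The repetitions use disjoint sets of operators and are independent. A given cell therefore stays empty with probability at most $2^{-2n}$, and with high probability the table is complete.

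The macros of the first two columns together have stretch at most $\alpha+O(\delta)$. Those of the column $(i_j,i_{j+1}]$ have stretch at most $2^j(\alpha+\tau)+O(\delta)$. The total is $S(\tau,\sigma)-\sigma+O(\delta)$. This settles the case $\sigma=0$.

If $\sigma>0$, the problem solver computes Seed$(s,\sigma+\delta)$ with the reserved operators and continues each of its words using the table. The results form a list for $s$ at level $i_m$, because their signatures already differ on the reserved operators. By Lemma 1(a), one of them also gets the last $\sigma n$ features right, except with probability $2^{-\delta n}$. Taking $\delta$ small enough completes the proof. □

# 5 No Learner Does Better

In this section $\delta>0$ is again a small constant, and $h=\delta n$. We consider only words and walks of length at most $\ell$, where $\ell\ge1$. Lemmas 3–7 assume only that $k\ge n^2$ and $\ell\log k=O(n)$. In particular, $\ell=o(n)$.

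The *excess* of a graph is its number of edges minus its number of vertices. A *U-turn* of a walk at an edge $e$ is a pair of successive traversals of $e$ in opposite directions. The part between them is a closed walk that avoids $e$, which we call its *detour*. In a reduced walk every detour is nonempty.

**Definition 2** *A subgraph of $\Gamma_i$ is $(\lambda,A)$-thin if, for every $p\le\lambda$, there are at most $A^p$ reduced walks of length $p$ from any given vertex to any given vertex.*

We always take $A\ge1$ to be a constant, so that $A^\ell=2^{o(n)}$.

## 5.1 Properties of the whole domain

**Lemma 3** *Fix constants $c\ge1$ and $x\ge0$. Let $B$ be a directed graph with $c$ components and $v=o(n)$ vertices, whose edges are labeled by operators. For $j\le i$, consider the label-preserving maps $B\to\Gamma_i$ whose projected images at levels $j,\dots,i-1$ all have excess at least $x$. Their expected number is at most*
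$$2^{cj-x(i-j)+o(n)}.$$

**Proof:** A map is determined by the image of one vertex from each component. So there are at most $2^{cj}$ maps at level $j$, and each map has at most $2^c$ lifts to the next level.

Let a map have an image with $V$ vertices and $E$ edges. A lift whose image still has $V$ vertices assigns one new bit to each of them. Each assignment agrees with the bits on all $E$ edges with probability $2^{-E}$. The expected number of such lifts is thus $2^{V-E}\le2^{-x}$.

Every other lift increases the number of image vertices, which can happen at most $v$ times. Give a map the weight $\xi^d$, where $\xi=v/n$ and $d$ is the number of increases so far. At each level the expected total weight is multiplied by at most $2^{-x}+2^c\xi$. The expected number of maps is therefore at most $2^{cj}\xi^{-v}(2^{-x}+2^c\xi)^{i-j}$, which gives the bound. □

**Lemma 4** *There are constants $u,A$ and a function $F=2^{o(n)}$ such that the following hold with high probability.*

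*(a) Every nonempty reduced word fixes at most $F$ vertices of each $\Gamma_i$.*

*(b) For $i\ge h$, every reduced walk in $\Gamma_i$ has at most $u$ U-turns at any one edge.*

*(c) $\Gamma_i$ is $(\lambda,A)$-thin whenever $\lambda\le\ell$ and $\lambda\log(2k+1)\le i-2h$.*

**Proof:** (a) Let $B$ consist of $c$ disjoint cycles, each spelling the word. Maps from $B$ correspond to $c$-tuples of fixed vertices. Every component of an image contains a nonempty closed reduced walk, so the excess is nonnegative. By Lemma 3 with $j=x=0$, the $c$-th moment of the number of fixed vertices is $2^{o(n)}$.

There are $2^{O(n)}$ words. For any fixed $\eta>0$, Markov's inequality with a large enough $c$ gives the bound $2^{\eta n}$ for all words and levels at once. Let $\eta$ tend to zero slowly.

(b) Let $\gamma=\max\{1,\lfloor h/(2\log(2k+1))\rfloor\}$, so that $\ell/\gamma=O(1)$. We claim that, with high probability,

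($*$) every reduced walk of length at most $\gamma$ in $\Gamma_h$ traces a graph of excess at most 0.

This is trivial if $\gamma=1$. Otherwise there are at most $2^{h/2}$ words to consider. A connected graph of positive excess contains a connected subgraph in which all degrees are at least 2 and some degree is at least 3. Projection preserves this property, since it keeps distinct the edge-ends at a vertex. A counterexample to ($*$) therefore has positive excess at every lower level. Lemma 3, applied to a path, bounds the expected number of counterexamples by $2^{h/2-h+o(n)}$. This proves the claim.

A reduced walk in a tree repeats no edge. In a connected graph with one cycle, a reduced walk can only approach the cycle, go around it in one direction, and leave. In either case it has at most one U-turn at any edge. Hence two successive U-turns at the same edge span more than $\gamma$ steps. This holds at level $h$, and by projection at every higher level. We may take $u$ to be any constant that is at least $2\ell/\gamma+1$.

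(c) Let $r=\lceil3/\delta\rceil$. Consider reduced walks in $\Gamma_i$ of length at most $\lambda$ with the same two ends. Call a sequence of them *expanding* if the level-$h$ projection of each contains an edge missing from the projections of its predecessors. The same then holds at every level from $h$ to $i$.

At each such level, every walk after the first increases the excess of the union. Otherwise its new edges would form trees attached to the earlier graph, and a reduced walk cannot enter such a tree and return. So the union of an expanding sequence of $r$ walks has excess at least $r-2$. Apply Lemma 3 to $r$ paths with common ends. The expected number of these sequences is at most
$$(2k+1)^{r\lambda}\,2^{h-(r-2)(i-h)+o(n)}\le2^{2n-rh+o(n)}\le2^{-n+o(n)}.$$
With high probability there are none, for any $i$ and $\lambda$.

Given two vertices, take a maximal expanding sequence between them. The union $H$ of its level-$h$ projections contains the projection of every reduced walk of length at most $\lambda$ between these vertices. It is the union of $O(1)$ reduced walks of length at most $\gamma$. By ($*$), each of these traces a graph of maximum degree at most 4, since its excess is at most 0 and only its two ends can have degree 1. So the degrees in $H$ are bounded by a constant $A$, and at most $A^p$ words of length $p$ are possible. □

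## 5.2 The effect of one new edge

An adaptive learner chooses each edge after seeing the sections of earlier edges. We can therefore rely only on the randomness of the newest edge in a walk. The next lemma shows that this is enough, even if the walk uses that edge many times. Its closest-pair argument comes from Gamburd et al. (2009). Here we must also allow fixed coefficients, which makes U-turns an obstacle.

**Lemma 5** *Let $b\le n$, let $\phi$ be uniform in $W_b$, and let*
$$w=c_0\phi^{e_1}c_1\cdots\phi^{e_q}c_q,\qquad1\le q\le\ell,$$
*where the $c_t\in W_b$ and the signs $e_t=\pm1$ are fixed. Call $t$ a turn if $e_t=-e_{t+1}$. Suppose that there are at most $u$ turns, and that for each turn $c_t$ fixes at most $F$ strings of each length. Then $\Pr[xw=y]\le2^{-b+o(n)}$ for all $x,y\in\{0,1\}^b$.*

**Proof:** Let $x_t=xc_0\phi^{e_1}\cdots c_{t-1}\phi^{e_t}$. Let $z_t$ be the argument at which $\phi$ is used in this step. That is, $z_t=x_t\phi^{-1}$ if $e_t=1$, and $z_t=x_t$ otherwise. For a turn $t$,
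$$z_t|_j=z_{t+1}|_j\iff c_t\text{ fixes }x_t|_j.\tag{2}$$

For each turn, guess the longest prefix $v_t$ of $x_t$ that $c_t$ fixes. There are at most $((b+1)F)^u=2^{o(n)}$ guesses. Also put $v_q=yc_q^{-1}$. It suffices to bound the probability that a fixed guess is correct and $x_q=v_q$.

Reveal $\phi$ one level at a time. At level $j$ we know all the prefixes $x_t|_j$ and $z_t|_j$. Say that the process is *on course* if $x_q|_j=v_q|_j$ and, for each turn, the longest prefix of $x_t|_j$ fixed by $c_t$ is $v_t$ truncated to at most $j$ bits.

Suppose that the process is on course at a level $j<b$, and that no $v_t$ has length exactly $j$. Let $p$ be the least index, among the turns and $q$, with $|v_p|>j$. Every turn $t<p$ has $|v_t|<j$, so (2) gives $z_t|_j\ne z_{t+1}|_j$. There are two cases.

- The strings $z_1|_j,\dots,z_p|_j$ are distinct. The next bit of $x_p$ is a known bit plus $\sum_{t\le p}\beta_\phi(z_t|_j)$, and so is uniform. The process goes off course with probability at least $1/2$.
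- Some of these strings coincide. Choose $t<t'\le p$ with $z_t|_j=z_{t'}|_j$ and $t'-t$ minimal. The sum of the next bits of $z_t$ and $z_{t'}$ is an affine function of the new bits of $\phi$. If $t'>t+1$, then $\beta_\phi(z_{t+1}|_j)$ occurs in it exactly once, by minimality. If $t'=t+1$, then $t$ is not a turn, and $\beta_\phi(z_t|_j)$ occurs exactly once. So the two strings separate with probability $1/2$, and the number of distinct prefixes among $z_1,\dots,z_q$ then increases.

Fewer than $\ell$ increases can occur. Let $\xi=\ell/n$. Give the process weight $\xi^d$ if it is on course and has had $d$ increases, and weight 0 otherwise. The weight never grows, and at all but $u$ levels its expectation is multiplied by at most $(1+\xi)/2$. The probability of finishing on course is therefore at most
$$\xi^{-\ell}\left(\frac{1+\xi}2\right)^{b-u}=2^{-b+o(n)}.\qquad\square$$

Each query reveals an edge of $\Gamma_n$. Let $Q_i$ consist of the level-$i$ projections of all queried edges, together with the vertex $s|_i$.

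Fix levels $h\le i<i+b\le n$, and condition on $\Gamma_i$, on $s$, and on the learner's coins. Order the edges of $Q_i$ by first appearance, and reveal the entire section of each edge when it appears. The sections revealed so far determine the answers to all queries over old edges. Hence they determine the next new edge, and its section is uniform and independent of them.

Let $\Pi$ be a set of pairs of vertices of $\Gamma_{i+b}$, determined either at the start of the run or at the end of training. Fix a length bound $p\le\ell$. A *candidate* consists of a pair $(x,y)\in\Pi$ and a nonempty reduced walk in $Q_i$ from $x|_i$ to $y|_i$, of length at most $p$, whose newest edge appears after $\Pi$ is determined. The candidate is *born* at that edge. It is a *hit* if the lift of its walk from $x$ ends at $y$.

Call a candidate *tame* if it has at most $u$ U-turns at its newest edge, and the product of the sections along each of their detours fixes at most $F$ strings of each length. Given a number $K$, we *count* only the first $K$ tame candidates in order of birth, breaking ties in a fixed way. If the conclusions of Lemma 4 hold and there are at most $K$ candidates, then all of them are counted.

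**Lemma 6** *There is $\eta=K2^{-b+o(n)}$ such that the expected number of counted hits is at most $\eta$, and the probability that counted hits are born at $r$ different edges is at most $\eta^r$.*

**Proof:** Detours avoid the newest edge. So the counted candidates born at an edge are determined before its section is revealed. By Lemma 5, each is then a hit with conditional probability at most $2^{-b+o(n)}$. Summing over the $K$ positions in the birth order gives the first bound. For the second, choose $r$ positions in at most $K^r$ ways. If their births are distinct, the conditional bounds multiply. □

## 5.3 The doubling lemma

**Lemma 7** *Consider any algorithm that makes at most $2^{\tau n+o(n)}$ queries. Let $b=(\tau+\delta)n$, $h\le i\le n-b$ and $2\lambda+1\le\ell$. For every constant $A$ there is a constant $A'$ such that, with high probability,*
$$Q_i\text{ is }(\lambda,A)\text{-thin}\ \Longrightarrow\ Q_{i+b}\text{ is }(2\lambda+1,A')\text{-thin}.$$

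**Proof:** A nonempty walk of length at most $2\lambda+1$ consists of a middle edge and two walks of length at most $\lambda$. If $Q_i$ is thin, there are thus at most $K=2^{\tau n+o(n)}$ such reduced walks between any two of its vertices.

Apply Lemma 6 separately to each of the at most $4^n$ pairs $(x,y)$ at level $i+b$, with $r=\lceil3/\delta\rceil$. Here $\eta=2^{-\delta n+o(n)}$, so $4^n\eta^r=o(1)$. We may therefore assume that, for every pair, the hits are born at fewer than $r$ edges.

Let $N(p)$ be the maximum number of reduced walks of length $p$ between two vertices of $Q_{i+b}$. Fix the ends $x,y$, and let $1\le p\le2\lambda+1$. The projection of such a walk is a hit, so there are fewer than $r$ choices for its newest edge $e$. Cut the walk at one traversal of $e$. The shorter of the two remaining parts has some length $p'\le\lambda$.

Specify the direction of the traversal and the side on which the shorter part lies. By thinness, the projection of that part has at most $A^{p'}$ possibilities. It is attached to $x$ or $y$, so its lift and the adjacent lift of $e$ are determined. What remains is a reduced walk between two known vertices of $Q_{i+b}$. Hence
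$$N(0)\le1,\qquad N(p)\le4r\sum_{p'=0}^{p-1}A^{p'}N(p-1-p').$$
By induction, $N(p)\le(A+4r)^p$. □

## 5.4 Proof of Theorem 1(b)

Let $S=S(\tau,\sigma)$ and $\ell=\lceil2SD\rceil+1$. We may assume that the learner outputs a word of length at most $SD$ and applies it to $s$, since this costs only $o(n)$ queries. A successful learner then has a reduced walk from $s$ to $g$ in $Q_n$, no longer than its output.

Take $\delta<\alpha/(m+4)$, and define the levels
$$i_j=\bigl(\alpha+j\tau-(m+1-j)\delta\bigr)n,\qquad0\le j\le m.$$
Consecutive levels differ by $(\tau+\delta)n$, and $n-i_m=(\sigma+\delta)n$. For $0\le j\le m$, put
$$\lambda_j=\left\lfloor\frac{i_j-2h}{\log(2k+1)}\right\rfloor\ \text{ if }j\le1,\qquad\lambda_j=2^{j-1}\lambda_1\ \text{ if }j\ge2.$$
Since $\sigma\le\tau$, the learner makes at most $2^{\tau n+o(n)}$ queries in all. By Lemmas 4(c) and 7, there is a constant $A$ such that, with high probability, every $Q_{i_j}$ is $(\lambda_j,A)$-thin.

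Define the radii $\rho_0=\lfloor\sigma D\rfloor$ and $\rho_{j+1}=\rho_j+\lambda_j$. If $m\ge1$, then $\lambda_1-\lambda_0=(\tau+\delta-o(1))D\ge\rho_0$. It follows by induction that $\rho_j\le\lambda_j$ for $1\le j\le m$.

The following claim says that, near the test problem, the explored graph is no larger than search alone could have made it.

**Claim:** With high probability, for each $j\le m$, the graph $Q_{i_j}$ has at most $2^{\sigma n+o(n)}$ reduced walks of length at most $\rho_j$ that start at $s|_{i_j}$.

If the claim holds for $j$, then cutting a walk after $\rho_j$ steps and using thinness gives the following consequence.

($**$) In $Q_{i_j}$, at most $2^{\sigma n+o(n)}$ reduced walks of length at most $\rho_{j+1}$ lead from $s|_{i_j}$ to any given vertex.

**Basis:** There are at most $(2k+1)^{\rho_0}=2^{\sigma n+o(n)}$ words of length at most $\rho_0$.

**Induction step:** Let $j<m$ and $b=(\tau+\delta)n$. Let $R$ be the set of endpoints of training queries, projected to level $i_{j+1}$. Take $\Pi=\{s|_{i_{j+1}}\}\times R$, which is determined at the end of training.

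Consider the combinations of a target $y\in R$ and a reduced walk in $Q_{i_j}$ from $s|_{i_j}$ to $y|_{i_j}$ of length at most $\rho_{j+1}$. By ($**$), there are at most $K=2^{(\tau+\sigma)n+o(n)}$ of them. We bound the number whose lift from $s|_{i_{j+1}}$ reaches the target.

Those that use an edge first appearing after training are candidates, and Lemma 6 applies to them. The others, including the empty walks, are determined by the domain, the coins and $s|_{i_j}$. Given these, the next $b$ features of $s$ are uniform. So each of the first $K$ of them, in any fixed order, reaches its target with probability $2^{-b}$.

In both cases the expected count is at most $2^{(\sigma-\delta)n+o(n)}$. By Markov's inequality, with high probability at most $2^{\sigma n}$ reduced walks of length at most $\rho_{j+1}$ lead from $s|_{i_{j+1}}$ to $R$.

Every other vertex of $Q_{i_{j+1}}$ comes from $s$ or from a search query, so there are at most $2^{\sigma n+o(n)}$ of them. Since $\rho_{j+1}\le\lambda_{j+1}$, thinness shows that each is the end of at most $2^{o(n)}$ of the walks in question. This proves the claim.

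Finally, apply Lemma 6 between levels $i_m$ and $n$, with $\Pi=\{(s,g)\}$ determined at the start and length bound $\rho_{m+1}$. By ($**$), we may take $K=2^{\sigma n+o(n)}$, while $b=(\sigma+\delta)n$. With high probability there is no hit, and $s\ne g$. Every solution in $Q_n$ is then longer than
$$\rho_{m+1}=\rho_0+\sum_{j=0}^m\lambda_j=\bigl(\sigma+\alpha+(2^m-1)(\alpha+\tau)-O(\delta)\bigr)D.$$
For small enough $\delta$, this exceeds $(S-\epsilon)D$. □

# 6 Applications

## 6.1 Exercises and solved problems

**Theorem 2** *Fix $M$ and $\epsilon>0$, and let $n^2\le k\le2^{o(n)}$. Let the teacher use a macro-table with $M$ equal columns and shortest possible macros, and let $P$ be as in Proposition 1. Suppose that a learner has training time $2^{n/M+o(n)}$ and must output a polynomial-time problem solver. From solved problems it can achieve stretch $(M+1)/2+\epsilon$ with high probability. From exercises it achieves stretch $(2^M-1)/M-\epsilon$ with probability $o(1)$.*

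**Proof:** Apply Theorem 1(a), with $\tau=1$ and $\sigma=0$, to the first $jn/M$ features. With high probability the teacher's table exists, and its $j$-th column has macros of length at most $(j/M+o(1))D$. These lengths sum to $((M+1)/2+o(1))D$.

A shortest macro does not reach its subgoal early. So a solved problem can be cut into its macros at the first moments when the subgoals hold, as in Tadepalli and Natarajan (1996). Each cell is used with probability at least $2^{-n/M}/(M+1)$. Hence $O(n2^{n/M})$ solved problems reveal the whole table with high probability.

The statement about exercises follows from Proposition 1 and Theorem 1(b). □

| Number of columns $M$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Stretch attained from solved problems | 1.5 | 2 | 2.5 | 3 | 5.5 |
| Best possible stretch from exercises | 1.5 | 2.33 | 3.75 | 6.2 | 102.3 |

Table 1: Solution length relative to the optimum, with training exponent $1/M$.

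## 6.2 Solutions with a fixed number of steps

When operators are plentiful, solutions of constant length exist, and we can determine the cost of finding one.

**Theorem 3** *Let $k=4^n$. Fix $L\ge1$ and $\epsilon>0$, and let $\theta=1/(1+\lfloor\log L\rfloor)$. With high probability, a solution of a random problem with at most $L$ steps can be found in time $2^{(\theta+\epsilon)n}$. An algorithm that makes $2^{(\theta-\epsilon)n}$ queries finds one with probability $o(1)$.*

**Proof:** Let $j=1/\theta$, so that $2^{j-1}\le L\le2^j-1$.

For the upper bound, distinct single operators form a list at level 0. If $j=1$, apply Lemma 1(a) to $2^{(1+\delta)n}$ of them. Otherwise take $2^{j-1}$ disjoint lists of $2^{(\theta+\delta)n}$ operators, the first for $s$ and the rest for $g$. Merge them along a binary tree, cutting each intermediate list back to this size. Use $b=\theta n$ in the first $j-2$ rounds and $b=2\theta n$ in the last. By Lemma 1(b), the final list is nonempty with high probability. Its words solve $s$ in $2^{j-1}$ steps.

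For the lower bound, assume $\epsilon<\theta$, and let $\tau=\theta-\epsilon$ and $\ell=2^j-1$. Let the algorithm apply its output to $s$. The graph $Q_h$ is trivially $(0,1)$-thin. After $j$ applications of Lemma 7, $Q_i$ is $(2^j-1,A)$-thin at level $i=h+j(\tau+\delta)n$. For small $\delta$ we have $i\le(1-\delta)n$. Only $O(1)$ candidates then lead from $s|_i$ to $g|_i$. By Lemma 6, with high probability none of them lifts to a solution. □

Thus allowing seven steps gives the same exponent as allowing four, and the exponent drops only at eight.

# 7 Discussion and Related Work

Learning from exercises is due to Natarajan (1989). Tadepalli (2008) applied it to macro-tables under the density assumption, with a running time exponential in the macro length. He also found experimentally that exercises are as effective as solved problems in the Eight Puzzle. Theorem 2 measures how far apart the two sources of information can be without density. Macro-tables and serial decomposability are due to Korf (1985), who also built macros by composing one word with the inverse of another, following Sims (1970).

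The merging in Section 4 is that of Blum, Kalai, and Wasserman (2003) and Wagner (2002). Starting from smaller lists, and analyzing the merges by second moments, follows Minder and Sinclair (2012). Ducas, Engelberts, and Loyer (2025) give a recent rigorous analysis of this family of algorithms for a lattice problem. Fiat et al. (1989) developed meet-in-the-middle planning in permutation groups, and Petit and Quisquater (2013) survey the use of subgroup chains to find words in groups.

The closest lower bound we know for this family is that of Brakerski, Stephens-Davidowitz, and Vaikuntanathan (2021). For average-case $L$-SUM, they show that an exponent $o(1/\log L)$ would improve algorithms for worst-case lattice problems. That result is conditional and leaves the constant in the exponent undetermined. Our bounds are unconditional and exact, down to the steps at powers of two in Theorem 3. They concern a different problem, however, and imply nothing about $L$-SUM or $L$-XOR. In those problems one query reveals an operator completely, whereas an operator in a random domain must be explored state by state.

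Words in random elements of $W_n$ were studied by Abért and Virág (2005) and Gamburd et al. (2009). Counting lifts by the excess of their images, as in Lemma 3, is familiar from the theory of random graph covers (Linial & Puder, 2010). These works treat words that are fixed before the operators are drawn. The doubling lemma and the claim of Section 5.4 are the new steps. They handle adaptively chosen words and separate training from search.

Our results have several limitations. The lower bound is for black-box access to random domains, so a particular puzzle, or a learner that reads the code of the operators, may do better. Theorem 1 treats fixed exponents, and hence constant stretch, with at least $n^2$ operators. Proposition 1 concerns exercises at the boundaries between macros. It does not apply to a teacher who also reveals states from inside the macros.

# 8 Conclusions and Future Work

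Without density, exercises can be worthless, and the learner must then pay for savings in training with longer solutions. In a random reversible serially decomposable domain, Equation 1 gives the exact price. A macro-table attains it, so in this setting nothing is lost by restricting control knowledge to that form.

Several questions remain. We have not determined the exact constants when the stretch grows with $n$ or the number of operators is bounded. We do not know whether $(M+1)/2$ is the best stretch obtainable from solved problems. It would also be interesting to find out how the price falls as the teacher places additional exercises inside the macros.
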